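# THIN: Near-Optimal Memory for Multiclass Streaming Splits via Class Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming decision trees such as MIST locate thresholds by keeping one quantile sketch per class and feature. A leaf with $K$ classes and $d$ features then stores about $dK/\varepsilon$ values to reach accuracy $\varepsilon$. We ask how much of this dependence on $K$ is necessary, and determine the answer up to logarithmic factors. For Information Gain, and for Gini gain measured at its own scale, finding an $\varepsilon$-optimal split in one pass takes
$$\widetilde\Theta\big(d\cdot\min\{\sqrt K/\varepsilon,\ 1/\varepsilon^2\}\big)$$
bits with randomness and $\widetilde\Theta(dK/\varepsilon)$ bits without it. The randomised bound is attained by THIN (Telescoped Hashing for INcremental splits), which has three components: (i) one summary shared by all classes; (ii) a telescoped estimator over random subsets of the classes; and (iii) a collision sketch whose threshold is chosen at query time. When classes arrive in disjoint tasks, $K$ can be replaced by the number of classes per task. The collision sketch also reduces the space for the correlated second frequency moment from $\widetilde O(\varepsilon^{-4})$ to $\widetilde O(\varepsilon^{-2})$.

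## 1 Introduction

A leaf of a streaming decision tree chooses its threshold after its samples are gone. The choice must come from a summary, and in online class-incremental learning (Online CIL) that summary has to serve a growing set of classes.

Pham et al. [1] designed MIST for this setting. They show that the sensitivity of Gini gain to one sample does not depend on the class count $K$, and they evaluate thresholds from per-class quantile sketches.

**The remaining cost: one sketch per class.** Although $K$ disappears from the sensitivity bound, it remains in the memory bound. In Theorem 5.3 of [1], rank error $\varepsilon$ in each class contributes $4\varepsilon$ to the error in the gain, at a cost of about $dK/\varepsilon$ stored values. The gain of a split is a single number, however, and may not require an accurate picture of every class.

**The right scale for the error.** With $K$ equally frequent classes, no binary split has Gini gain above $1/K$. A fixed additive error therefore becomes meaningless as classes arrive. The useful target is $\varepsilon/K$, for which the analysis of [1] requires $dK^2/\varepsilon$ values. The Information Gain of a binary split ranges over $[0,\ln 2]$ for every $K$, so additive error remains appropriate there.

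**The question.** How much memory does split search need at these scales, as a function of $K$? We show that the cost grows as $\sqrt K$ and stops growing at $K\approx1/\varepsilon^2$. Throughout, write
$$\mu(K,\varepsilon)=\min\{\sqrt K/\varepsilon,\ 1/\varepsilon^2\}.$$

**Contributions.**

- **A sketch sublinear in the class count.** THIN evaluates both criteria at every threshold in $\widetilde O(d\mu)$ bits, for arbitrary class proportions and arrival order (Theorem 5.1).
- **Matching lower bounds.** Even naming a good split requires $\Omega(d\mu)$ bits. Deterministic algorithms require $\Omega(dK/\varepsilon)$, so one summary per class is optimal for them (Theorem 5.2).
- **Consequences for Online CIL.** On task-structured streams, only the width of a task matters (Corollary 5.4). Additive error in Gini gain costs $\widetilde\Theta(d/\varepsilon)$ for every $K$ (Corollary 5.5).

**Table 1.** One-pass memory. The scale $Q^*$ is defined in Section 3.2 and is $\Theta(1/K)$ for balanced classes.

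| Target | Earlier bounds | Randomised | Deterministic |
|---|---|---|---|
| Information Gain, error $\varepsilon$ | $\widetilde O(dK/\varepsilon)$, per-class sketches | $\widetilde\Theta(d\mu)$ | $\widetilde\Theta(dK/\varepsilon)$ |
| Gini gain, error $\varepsilon Q^*$ | $\widetilde O(dK^2/\varepsilon)$ via [1]; $\widetilde O(d/\varepsilon^4)$ via [7] | $\widetilde\Theta(d\mu)$ | $\widetilde\Theta(dK/\varepsilon)$ |
| Gini gain, error $\varepsilon$ | $\widetilde\Theta(1/\varepsilon)$, randomised, $K=2$, $d=1$ [2] | $\widetilde\Theta(d/\varepsilon)$ | $\widetilde\Theta(d/\varepsilon)$ |

## 2 Related Work

**Split search in data streams.** VFDT [4], the histogram trees of Ben-Haim and Tom-Tov [5], and MIST [1] keep separate statistics for each class. Tatti [6] studies update time for sparse binary features. Pham, Ta and Vu [3] give space bounds for arbitrary streams. The closest work is that of Ta and Vu [2], who prove that an additive-$\varepsilon$ Gini split with two classes takes $\widetilde\Theta(1/\varepsilon)$ bits. Their theorems do not address the class count or Information Gain, and they leave the deterministic case open.

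**Aggregates below a query threshold.** Tirthapura and Woodruff [7] estimate frequency moments of the items below a threshold that is supplied after the stream. For the second moment their method uses $\widetilde O(\varepsilon^{-4})$ space, the best earlier bound we know of. Woodruff and Zhou [8] reach $\widetilde O(\varepsilon^{-2})$ for the second moment and for entropy over sliding windows. In our setting that corresponds to samples arriving sorted by the feature. We obtain this rate for every order, together with the optimal rate for few classes.

**Sketching techniques.** Our shared summary uses merge-and-reduce [10], and guarantees of its kind are known for frequent items in out-of-order windows [9]. The telescoped estimator has the form of the recursive sketch of Braverman and Ostrovsky [12], which builds on [11]. We analyse it with crude counts in place of accurate ones, in the spirit of precision sampling [13] and multilevel Monte Carlo [14]. The collision sketch combines AMS signs [15], products of signs [16], and a simplified form of the buckets of [7].

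**Lower-bound techniques.** We use the reduction from Index to Gap-Hamming of [17] on many blocks, of which one is queried, much as in [18]. Forcing the optimum onto two adjacent thresholds follows [2]. A square-root saving from randomisation is also known in distributed counting [19], where the parameter is the number of sites.

## 3 Preliminaries and Problem Setting

### 3.1 Single-Pass Split Search

A leaf receives samples $(x,c)$ with $x\in[U]^d$ and label $c\in[U]$. At most $K$ distinct labels occur. The number $n$ of samples is at most $U$, and $U$ is a power of two. The stream is arbitrary but independent of the algorithm's random bits. Put $h=1+\log_2U$. The notation $\widetilde O$ hides powers of $\log(dU/(\varepsilon\delta))$, where $\delta$ is the failure probability.

A split $(j,v)$ sends left the samples with $x_j\le v$. Let $u$ and $w$ be the class-count vectors of the two children, and let $p=(u+w)/n$. Write $\|\cdot\|$ for the Euclidean norm.

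### 3.2 Split Criteria and Their Scales

With $0/0=0$, the Gini gain is
$$F=Q-\|p\|^2\ge0,\qquad Q=\frac1n\left(\frac{\|u\|^2}{\|u\|_1}+\frac{\|w\|^2}{\|w\|_1}\right).\tag{1}$$
With $E(u)=\|u\|_1\ln\|u\|_1-\sum_cu_c\ln u_c$, the Information Gain is
$$I=\tfrac1n\big(E(u+w)-E(u)-E(w)\big).\tag{2}$$

Stars denote maxima over splits. A split is **$\varepsilon$-optimal** for Information Gain if $I\ge I^*-\varepsilon$, and for Gini gain if $F\ge F^*-\varepsilon Q^*$. Since $1/K\le Q^*\le\min\{1,2\max_cp_c\}$, the second requirement is at least as strong as additive error $\varepsilon$.

Suppose that there are exactly $K$ classes, all of the same size. Let $\theta_c$ be the fraction of class $c$ sent left, and let $\pi$ and $\operatorname{Var}\theta$ be the mean and variance of these fractions. Substitution gives
$$KF=\frac{\operatorname{Var}\theta}{\pi(1-\pi)},\qquad I=\frac1K\sum_c\mathrm{KL}(\theta_c\,\|\,\pi),\qquad 2\operatorname{Var}\theta\le I\le KF\le1.\tag{3}$$
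Here KL is the divergence between Bernoulli laws. The first two inequalities are Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

## 4 The THIN Framework

Both criteria are built from sums $\Psi=\sum_c\psi(u_c)$, where $\psi(z)$ is $z$, $z\ln z$ or $z^2$. In this section we fix one feature, so that $x\in[U]$. We write $u=u(v)$ for the class counts of samples with $x\le v$, and put $N=\|u\|_1$. All proofs are in Appendix A.

### 4.1 A Shared Label-Aware Summary

Separate sketches spend memory on every class, however rare. THIN instead stores weighted triples $(x,c,\omega)$ in lists common to all classes.

**Reduction step.** Fix an integer capacity $k$ and put $\kappa=kh$. To reduce a list, scan it in increasing order of $x$. Keep the total weight $\Sigma$ read so far and a pending weight $r_c$ for each class. On reading $(x,c,\omega)$, add $\omega$ to both $\Sigma$ and $r_c$. If now $r_c\ge\Sigma/\kappa$, output $(x,c,r_c)$ and reset $r_c$ to zero. Weight still pending at the end is discarded.

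**Streaming.** Each sample forms a list of height 0 with unit weight. Two lists of equal height are concatenated and reduced to one list of the next height. The estimate $\hat u_c(v)$ is the stored weight of class $c$ at values at most $v$.

**Lemma 4.1 (Shared Summary).** *The summary holds $O(kh^3)$ triples. For every $v$ and $c$, the estimate is an integer satisfying $\max\{0,u_c-N/k\}\le\hat u_c\le u_c$.*

If all labels are treated as one, the summary estimates $N$ to relative error $1/k$.

### 4.2 Class Subsampling and Telescoped Estimation

The errors in Lemma 4.1 all have the same sign, so they accumulate over classes. THIN corrects them using summaries that see fewer classes and therefore resolve each one more finely.

Let $g_1,\dots,g_{h+4}$ be independent hash functions from labels to $\{0,1\}$, each with uniform, pairwise independent values. Let $C_0$ contain all labels, and put
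$$C_\ell=\{c:g_1(c)=\dots=g_\ell(c)=1\}.$$
Summary $\ell$ has capacity $k$, receives the samples with labels in $C_\ell$, and returns estimates $\hat u^\ell_c$. For any $\psi$ with $\psi(0)=0$, define
$$\widehat\Psi=\sum_c\psi(\hat u^0_c)+\sum_{\ell=1}^{h+4}2^\ell\sum_{c\in C_\ell}\big[\psi(\hat u_c^\ell)-\psi(\hat u_c^{\ell-1})\big].\tag{4}$$
Only stored labels contribute, and $\psi$ may be chosen at query time.

**Lemma 4.2 (Telescoped Error).** *Fix $v$. Put $b=16N/k$ and $\Lambda_c=\max_{1\le z\le u_c}|\psi(z)-\psi(z-1)|$, with $z$ an integer and $\Lambda_c=0$ if $u_c=0$. With probability at least $7/8$,*
$$|\widehat\Psi-\Psi|\le8\Big(b\sum_c\Lambda_c^2\min\{u_c,b\}\Big)^{1/2}.$$
*The right side is at most $128\,hN\min\{\sqrt K/k,\,1/\sqrt k\}$ for $\psi(z)=z\ln z$, and at most $256\sqrt K\,\|u\|^2/k$ for $\psi(z)=z^2$.*

### 4.3 A Collision Sketch for Many Classes

One case remains: relative error for $\|u\|^2$ when $K>1/\varepsilon^2$. A class with $\sqrt N$ samples among singletons carries about half of $\|u\|^2$, yet it is too small for Lemma 4.1 to detect.

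**Counters with a deferred threshold.** Each point of $[U]$ lies in $h$ dyadic intervals. The interval $[1,v]$ is the disjoint union of a family $\mathcal D_v$ of at most $h$ dyadic intervals. Take three independent families of uniform, 4-wise independent signs: $s$ on labels, and $a,a'$ on dyadic intervals. For a set $B$ of samples, keep
$$A(B)=\sum_{(x,c)\in B}s(c)\sum_{J\ni x}a(J),$$
together with $A'(B)$, defined with $a'$ in place of $a$. At query time form
$$Z=A(B)\,A'(B)\sum_{J\in\mathcal D_v}a(J)\sum_{J\in\mathcal D_v}a'(J).\tag{5}$$
This is unbiased for $\|u\|^2$ whenever $B$ contains every sample with $x\le v$. Its variance is governed by the class-count vector $f(B)$, so $B$ should contain little else.

**Buckets.** For each scale $i=0,\dots,2h+1$, keep a cutoff $\zeta_i$ and a collection of buckets. A bucket has a dyadic interval and is either open or closed. It stores the counters above, with signs shared among all buckets. It also has its own independent AMS sketch, its *tracker*, which estimates $\|f(B)\|^2$ within a factor of 2.

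Initially $\zeta_i=U+1$ and there is one open bucket, on $[1,U]$. A sample with $x\ge\zeta_i$ is ignored at this scale. Any other sample joins the open bucket whose interval $[\alpha,\beta]$ contains $x$. If that bucket's tracker now reports at least $2^{i-1}$:

1. Close the bucket and set $\zeta_i=\beta$.
2. Delete every bucket whose interval lies entirely to the right of $\beta$.
3. Open empty buckets on the minimal dyadic partition of $[\alpha,\beta-1]$.

To query $v$, take the least $i$ with $\zeta_i>v$. Add the counters of its buckets, and average (5) over independent copies of the signs.

**Lemma 4.3 (Correlated Second Moment).** *Using $\widetilde O(1/\varepsilon^2)$ bits, for any fixed $v$ with $u(v)\ne0$, the estimate is within $\varepsilon\|u\|^2$ of $\|u\|^2$ with probability at least $7/8$.*

## 5 Theoretical Analysis

Theorem 5.1 assembles the three components, and Theorem 5.2 shows that the resulting memory cannot be improved beyond logarithmic factors.

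### 5.1 Composed Split Error

**Theorem 5.1 (Memory Sufficient for Split Search).** *For $\varepsilon,\delta\in(0,1)$, THIN uses $\widetilde O(d\,\mu(K,\varepsilon))$ bits. With probability at least $1-\delta$, at every time and for every split, its estimates satisfy*
$$|\hat I-I|\le\varepsilon,\qquad|\hat F-F|\le\varepsilon Q.$$
*Maximising either estimate therefore gives a $2\varepsilon$-optimal split for that criterion. A deterministic algorithm achieves the same accuracy with $\widetilde O(dK/\varepsilon)$ bits.*

*Proof sketch.* Apply Section 4 to each feature and its reflection, take medians over independent copies, and substitute into (1) and (2). The full proof is in Appendix A.4.

The $\widetilde O(d/\varepsilon^2)$ version needs no advance bound on $K$ other than $U$.

### 5.2 Tightness of the Memory Bound

**Theorem 5.2 (Memory Necessary for Split Search).** *Let $d\ge1$, $K\ge2$, $\varepsilon\le10^{-4}$ and $U\ge K/\varepsilon$, and fix either criterion. A one-pass algorithm that returns an $\varepsilon$-optimal split with probability at least $2/3$ uses $\Omega(d\,\mu(K,\varepsilon))$ bits. A deterministic one uses $\Omega(dK/\varepsilon)$ bits. Both bounds hold even when all classes present have the same size.*

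*Proof sketch.* The first part of the stream writes $T$ sign vectors along each feature, each moving one sample per class. The second part makes two adjacent thresholds much better than all others. Their gains differ by an amount proportional to the correlation between one stored vector and a query vector, divided by $T$. Detecting correlation $1/\sqrt m$ costs $\Omega(m)$ bits per vector for $m\lesssim K$. We may take $T\approx1/(\varepsilon\sqrt m)$, which gives $d\sqrt m/\varepsilon$ bits in total. The full proof is in Appendix A.5.

**Remark 5.3.** In this construction the sizes of the children do not depend on the stored vectors. Estimates of $\|u\|^2$ and $\|w\|^2$ therefore suffice to find the split. It follows that estimating the second moment below every threshold, to relative error $\varepsilon$, also takes $\widetilde\Theta(\mu(K,\varepsilon))$ bits.

### 5.3 Consequences for Online CIL

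**Corollary 5.4 (Task Width Replaces Class Count).** *Suppose the stream is a sequence of tasks with announced boundaries and disjoint label sets, each with at most $W\ge2$ classes. Then the randomised bounds of Theorems 5.1 and 5.2 hold with $W$ in place of $K$, for any number of tasks.*

**Corollary 5.5 (Additive Gini Error).** *For any number of classes, a split with $F\ge F^*-\varepsilon$ can be found deterministically with $\widetilde O(d/\varepsilon)$ bits. For small $\varepsilon$ and $U\ge1/\varepsilon$, randomised algorithms need $\Omega(d/\varepsilon)$ bits already for two classes.*

Corollary 5.5 answers the deterministic question of [2] for Gini impurity, up to logarithmic factors. Both corollaries are proved in Appendix A.6.

## 6 Conclusion

One summary per class is the optimal design for deterministic split search. Randomness reduces the factor $K$ to $\sqrt K$, and beyond $1/\varepsilon^2$ classes the cost grows only logarithmically. At their own scales, Gini gain and Information Gain need the same memory.

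These results have several limitations. They concern the gain on the samples seen, so sampling error must be controlled separately, as in [1]. They concern split search alone, and a leaf that predicts among $K$ classes still needs its predictive statistics. The lower bounds use adversarial order and do not cover i.i.d. streams. We have not optimised running time or the logarithmic factors, which are large in Lemma 4.3, and we report no experiments.

## References

[1] P.-H. Pham, C.-N. Tran, P.-Q. Nguyen-Lam, D. S. D. Minh, H. T. Kiet, L. Tran-Thanh. MIST: Reliable streaming decision trees for online class-incremental learning via McDiarmid bound. arXiv:2605.11617, 2026.

[2] H. Ta, H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. ESA, 2026. arXiv:2604.20394.

[3] H. Pham, H. Ta, H. T. Vu. Finding decision tree splits in streaming and massively parallel models. arXiv:2403.19867.

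[4] P. Domingos, G. Hulten. Mining high-speed data streams. KDD, 2000.

[5] Y. Ben-Haim, E. Tom-Tov. A streaming parallel decision tree algorithm. JMLR, 2010.

[6] N. Tatti. Approximating splits for decision trees quickly in sparse data streams. arXiv:2601.12525.

[7] S. Tirthapura, D. P. Woodruff. A general method for estimating correlated aggregates over a data stream. Algorithmica, 2015.

[8] D. P. Woodruff, S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. FOCS, 2021.

[9] G. Cormode, F. Korn, S. Tirthapura. Time-decaying aggregates in out-of-order streams. PODS, 2008.

[10] G. S. Manku, S. Rajagopalan, B. G. Lindsay. Approximate medians and other quantiles in one pass and with limited memory. SIGMOD, 1998.

[11] P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.

[12] V. Braverman, R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: Recursive sketches for frequency-based vectors on streams. APPROX, 2013.

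[13] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[14] M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[15] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.

[16] P. Indyk, A. McGregor. Declaring independence via the sketching of sketches. SODA, 2008.

[17] T. S. Jayram, R. Kumar, D. Sivakumar. The one-way communication complexity of Hamming distance. Theory of Computing, 2008.

[18] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS, 2016.

[19] Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS, 2012.

[20] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

## Appendix A. Mathematical Proofs

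Besides standard probability inequalities, we use two published results.

- **AMS [15].** For a fixed stream of at most $U$ labels from $[U]$ with count vector $f$, a one-pass sketch of $O(\log U\log(1/\delta))$ bits estimates $\|f\|^2$ within a factor of 2 with probability at least $1-\delta$.
- **Index [20].** Alice holds $R$ bits and Bob holds a position. Any one-way protocol with public randomness in which Bob recovers that bit with probability at least $0.6$ sends $\Omega(R)$ bits.

### A.1 Proof of Lemma 4.1 (Shared Summary)

**Size.** Each triple output by a reduction weighs at least $1/\kappa$ times the total output before it. After $i$ outputs, that total is at least $(1+1/\kappa)^{i-1}\ge2^{(i-1)/\kappa}$. It is also at most $U$, so $i\le\kappa h$. There are $h$ heights, which gives $O(\kappa h^2)=O(kh^3)$ triples.

**Error.** Consider one reduction at the moment when it has read exactly the triples with value at most $v$. The weight of class $c$ lost from the prefix $[1,v]$ is the pending weight $r_c$. This lies between $0$ and $\Sigma/\kappa$, where $\Sigma$ is the input weight in that prefix.

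In particular, reductions never increase the weight of a prefix. The reductions producing lists of a given height act on disjoint parts of the stream, so their values of $\Sigma$ sum to at most $N$. Summing over at most $h$ heights bounds the total loss by $hN/\kappa=N/k$. ∎

### A.2 Proof of Lemma 4.2 (Telescoped Error)

If $N=0$, every term vanishes. Assume $N>0$ and put $L=h+4$, so that $2^L=32U$.

**Step 1: The subsampled prefixes are small.** Let $N_\ell=\sum_{c\in C_\ell}u_c$. The sequence $2^\ell N_\ell$ is a nonnegative martingale with mean $N$. By the maximal inequality, the events
$$G_\ell=\{2^\ell N_\ell\le16N\}$$
all hold with probability at least $15/16$. On $G_L$ we have $N_L\le1/2$, and hence $N_L=0$.

**Step 2: The error is a martingale.** For $c\in C_\ell$, put $e_c^\ell=\psi(u_c)-\psi(\hat u_c^\ell)$. Regrouping (4) gives
$$\Psi-\widehat\Psi=\sum_{\ell=0}^{L-1}D_\ell+2^L\sum_{c\in C_L}e_c^L,\qquad D_\ell=2^\ell\sum_{c\in C_\ell}e_c^\ell\big(1-2g_{\ell+1}(c)\big).$$
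The last sum in the first identity vanishes on $G_L$. So when all the $G_\ell$ hold, the error equals $X=\sum_{\ell<L}D_\ell\mathbf 1_{G_\ell}$.

The summaries are deterministic. Hence $C_\ell$, $G_\ell$ and all the $e_c^\ell$ are determined by $g_1,\dots,g_\ell$. The terms of $X$ are therefore martingale differences.

**Step 3: Variance.** On $G_\ell$, Lemma 4.1 gives $|e_c^\ell|\le\Lambda_c\min\{u_c,2^{-\ell}b\}$. Pairwise independence of $g_{\ell+1}$ and $\Pr[c\in C_\ell]=2^{-\ell}$ then give
$$\mathbb EX^2=\sum_{\ell<L}4^\ell\,\mathbb E\Big[\mathbf 1_{G_\ell}\sum_{c\in C_\ell}(e_c^\ell)^2\Big]\le\sum_c\Lambda_c^2\sum_{\ell\ge0}\min\{2^\ell u_c^2,\,2^{-\ell}b^2\}.$$
If $u_c\ge b$, the inner sum is at most $2b^2$. If $0<u_c<b$, splitting it at $2^\ell=b/u_c$ gives two geometric series, each at most $2bu_c$. Thus
$$\mathbb EX^2\le4b\sum_c\Lambda_c^2\min\{u_c,b\}.$$
By Chebyshev's inequality, $|X|$ exceeds the stated bound with probability at most $1/16$. Together with Step 1, this proves the first claim.

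**Step 4: The two functions.** For $z\ln z$, use $\Lambda_c\le1+\ln U\le h$ and $\sum_c\min\{u_c,b\}\le\min\{Kb,N\}$. For $z^2$, we have $\Lambda_c\le2u_c$, so the bound is at most $16b\|u\|$. The claim follows from $N\le\sqrt K\|u\|$. ∎

### A.3 Proof of Lemma 4.3 (Correlated Second Moment)

**Step 1: Moments for a fixed set.** Let $B$ contain every sample with $x\le v$. Let $f_J$ be the class-count vector of the samples of $B$ with $x\in J$. Then $A(B)=\sum_Ja(J)\langle s,f_J\rangle$.

Put $Y=A(B)\sum_{J\in\mathcal D_v}a(J)$. Given $s$, the variable $Z$ is a product of two independent copies of $Y$, and
$$\mathbb E[Y\mid s]=\sum_{J\in\mathcal D_v}\langle s,f_J\rangle=\langle s,u\rangle.$$
Hence $\mathbb EZ=\|u\|^2$.

Four-wise independent signs satisfy $\mathbb E\langle a,z\rangle^4\le3\|z\|^4$ for every fixed vector $z$. By Cauchy–Schwarz,
$$\mathbb E[Y^2\mid s]\le3h\sum_J\langle s,f_J\rangle^2.$$
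Square this, and apply the triangle inequality in $L^2$ and the fourth-moment bound for $s$:
$$\mathbb EZ^2\le27h^2\Big(\sum_J\|f_J\|^2\Big)^2\le27h^4\|f(B)\|^4.\tag{6}$$
The last step holds because, for each of the $h$ interval lengths, the vectors $f_J$ are nonnegative and sum to $f(B)$.

**Step 2: Bucket invariants.** Fix a scale $i$. By induction, the open intervals partition $[1,\zeta_i-1]$ and have strictly decreasing lengths from left to right. There are thus at most $h$ of them.

The cutoff strictly decreases at each closure. Closed intervals therefore have distinct right endpoints, all at least $\zeta_i$. Those not deleted contain $\zeta_i$, so there are at most $h$ of these as well.

Ignored and deleted samples have $x\ge\zeta_i$. The union $B_i$ of the surviving buckets therefore contains every sample with $x<\zeta_i$.

**Step 3: The trackers.** Once opened, a bucket receives an initial segment of a sequence that is already determined, namely the later samples in its interval. Its tracker uses fresh randomness. Each dyadic interval is opened at most once per scale. We can therefore take a union bound over scales, intervals and segment lengths. With $O(h^2)$ bits per tracker, all tracker reports are correct within a factor of 2 with probability at least $15/16$. Condition on tracker randomness for which this holds.

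Before its last insertion, a bucket at scale $i$ was empty or had squared norm below $2^i$. Its norm is thus at most $2^{i/2}+1$. Summing over at most $2h$ buckets gives
$$\|f(B_i)\|\le4h\,2^{i/2}.$$
If $\zeta_i\le v$, the most recently closed bucket lies within $[1,v]$, and so $\|u\|^2\ge2^{i-2}$. This is impossible for $i=2h+1$, because $\|u\|^2\le U^2$.

**Step 4: The query.** By Step 3, there is a least $i$ with $\zeta_i>v$. It satisfies $\|u\|^2\ge2^{i-3}$. For $i>0$ this follows from $\zeta_{i-1}\le v$, and for $i=0$ it follows from $u\ne0$. Consequently
$$\|f(B_i)\|^2\le128h^2\|u\|^2.$$
The set $B_i$ is independent of $s,a,a'$, and its counters are the sums of its buckets' counters. By (6) and Chebyshev's inequality, the average of $O(h^8/\varepsilon^2)$ copies of $Z$ has error at most $\varepsilon\|u\|^2$ with probability at least $15/16$.

There are $O(h^2)$ buckets in all, and each counter or sign family takes $O(h)$ bits. This gives the space bound. ∎

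### A.4 Proof of Theorem 5.1 (Memory Sufficient for Split Search)

Put $\eta=\varepsilon/(6h)$. For each feature $x_j$ and its reflection $U+1-x_j$, we maintain three estimates satisfying
$$|\hat N-N|\le\eta N,\qquad\Big|\widehat\Psi_1-\sum_cu_c\ln u_c\Big|\le\eta hN,\qquad\big|\widehat\Psi_2-\|u\|^2\big|\le\eta\|u\|^2.\tag{7}$$

- The first comes from Lemma 4.1 with all labels identified. It is zero exactly when $N=0$, and in that case we set the other two to zero.
- The second comes from Lemma 4.2 with $k=O(\mu(K,\eta))$.
- The third comes from Lemma 4.2 with $k=O(\sqrt K/\eta)$ if $K\le\varepsilon^{-2}$, and from Lemma 4.3 otherwise.

Take medians of $O(\log(dU/\delta))$ independent copies. By a union bound, (7) holds for all features, orientations, thresholds and times with probability at least $1-\delta$. The memory is $\widetilde O(d\,\mu(K,\varepsilon))$.

Reflection supplies the estimates for $w$, and the threshold $U$ supplies those for $u+w$. The function $z\ln z$ is $h$-Lipschitz on $\{0,\dots,U\}$. Each of the three values of $E$ in (2) therefore has error at most $2\eta hn$, which gives $|\hat I-I|\le\varepsilon$.

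Each ratio in (1) has relative error at most $3\eta$. The term $\|p\|^2\le Q$ has relative error at most $\eta$. Hence $|\hat F-F|\le4\eta Q\le\varepsilon Q$.

For the deterministic claim, give each class its own summary with $k=\lceil2/\eta\rceil$. Every $u_c$ is then known to relative error $\eta/2$, and direct substitution gives (7). ∎

### A.5 Proof of Theorem 5.2 (Memory Necessary for Split Search)

Discarding one class if necessary, assume $K=2q$. Name the classes $(r,+)$ and $(r,-)$ for $r\in[q]$. Extend any $\sigma\in\{\pm1\}^q$ to the classes by $\sigma_{(r,\pm)}=\pm\sigma_r$, so that exactly half of the classes receive each sign. Inner products of such vectors are taken in $\mathbb R^q$.

**Step 1: The stream.** Fix an integer $T\ge26$. Alice holds vectors $\sigma^{j',t'}\in\{\pm1\}^q$ for $j'\in[d]$ and $t'\in[T]$. For each class $c$ and each $t'$, she inserts one sample whose feature $j'$ equals $5t'-2\sigma_c^{j',t'}$, for every $j'$.

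Bob holds a pair $(j,t)$ and a vector $\tau\in\{\pm1\}^q$. He appends $3T-1$ samples of each class $c$, with every feature other than $j$ equal to $5T+3$. Their values of feature $j$ are as follows:

- $T-t$ samples have value $1$, and $t-1$ samples have value $5T+3$.
- If $\tau_c=1$, a further $T$ samples have value $5t-1$ and $T$ have value $5t+1$.
- If $\tau_c=-1$, a further $2T$ samples have value $5t$.

Every class has $M=4T-1$ samples. We will choose $T\le1/(50\varepsilon)$, so the stream length and all values are at most $K/\varepsilon\le U$.

**Lemma A.1 (The Split Reveals a Correlation).** *Write $\sigma=\sigma^{j,t}$, and suppose $|\langle\sigma,\tau\rangle|>16\varepsilon Tq$. Under either criterion, the only $\varepsilon$-optimal split is $(j,5t-1)$ if $\langle\sigma,\tau\rangle>0$, and $(j,5t)$ otherwise.*

*Proof.* Let $\Gamma$ be $I$ or $KF$, according to the criterion. Since $Q^*\le2/K$, every $\varepsilon$-optimal split has $\Gamma\ge\Gamma^*-2\varepsilon$.

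At any split other than the two named ones, Bob sends the same number of samples left from every class. Thus either all the $u_c$ are equal and $\Gamma=0$, or half of them exceed the other half by one. In the second case $\operatorname{Var}\theta=1/(4M^2)$ and $\pi(1-\pi)\ge1/(4M)$. By (3), $\Gamma\le1/M<1/100$.

The left counts at $(j,5t-1)$ and the right counts at $(j,5t)$ are, respectively,
$$T-1+T\,\mathbf 1[\tau_c=1]+\mathbf 1[\sigma_c=1],\qquad T-1+T\,\mathbf 1[\tau_c=1]+\mathbf 1[\sigma_c=-1].\tag{8}$$
In each vector, half of the entries are at most $T$ and half are at least $2T-1$. Hence $\operatorname{Var}\theta\ge((T-1)/(2M))^2\ge1/100$, and (3) gives $\Gamma\ge1/50$. Only these two splits can therefore be $\varepsilon$-optimal.

It remains to compare them. The value of $\Gamma$ is unchanged when the children are exchanged, and the two vectors in (8) have the same sum, say $\pi KM$. By (3), both gains have the form $\frac1K\sum_c\phi(\theta_c)-\phi(\pi)$, where $M\theta$ is the corresponding vector in (8) and
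$$\phi(z)=\frac{z^2}{\pi(1-\pi)}\quad\text{or}\quad\phi(z)=z\ln z+(1-z)\ln(1-z).$$
In both cases $\phi''\ge4$. Put
$$\Delta_+=\phi\big(\tfrac{2T}M\big)-\phi\big(\tfrac{2T-1}M\big),\qquad\Delta_-=\phi\big(\tfrac TM\big)-\phi\big(\tfrac{T-1}M\big).$$
Then $\Delta_+-\Delta_-\ge4T/M^2\ge1/(4T)$. Grouping the classes in pairs gives
$$\Gamma(j,5t-1)-\Gamma(j,5t)=\frac1K\sum_c\sigma_c\Delta_{\tau_c}=\frac{\Delta_+-\Delta_-}{2q}\langle\sigma,\tau\rangle.$$
This difference has the sign of $\langle\sigma,\tau\rangle$ and absolute value greater than $2\varepsilon$. ∎

**Step 2: Randomised algorithms.** Let $m$ be the largest odd integer with
$$m\le\min\big\{\max\{1,q/48\},\ (2000\varepsilon)^{-2}\big\},$$
and let $T=\lfloor1/(50\varepsilon\sqrt m)\rfloor$. Then $T\ge40$ and $m=\Omega(\min\{K,\varepsilon^{-2}\})$.

Consider Index on $dTm$ bits. Alice arranges her bits into vectors $\xi^{j',t'}\in\{\pm1\}^m$, and Bob wants $\xi_i^{j,t}$. They draw public, independent, uniform vectors $\rho_1,\dots,\rho_q\in\{\pm1\}^m$ and set
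$$\sigma_r^{j',t'}=\operatorname{sign}\langle\xi^{j',t'},\rho_r\rangle,\qquad\tau_r=\rho_{r,i}.$$
The signs $\xi_i^{j,t}\sigma_r^{j,t}\tau_r$ are independent over $r$. Their mean is the probability that the other $m-1$ terms of the inner product sum to zero, which is
$$\gamma=2^{1-m}\binom{m-1}{(m-1)/2}\ge\frac1{\sqrt{2m}}.$$
If $m=1$, all these signs equal $1$. Otherwise $m\le q/48$, and by Hoeffding's inequality their sum is below $q\gamma/2$ with probability at most $e^{-q\gamma^2/8}\le e^{-3}$. Outside that event,
$$\xi_i^{j,t}\langle\sigma^{j,t},\tau\rangle\ge\frac q{2\sqrt{2m}}>\frac{16q}{50\sqrt m}\ge16\varepsilon Tq.$$

Alice runs the algorithm on her samples and sends its state. Bob completes the stream and reads his bit from the returned split by Lemma A.1. He succeeds with probability at least $2/3-e^{-3}>0.6$. The state therefore has $\Omega(dTm)=\Omega(d\sqrt m/\varepsilon)=\Omega(d\,\mu(K,\varepsilon))$ bits.

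**Step 3: Deterministic algorithms.** Let $T=\lfloor1/(130\varepsilon)\rfloor$, so that $T\ge26$ and $16\varepsilon Tq<q/8$.

For $q\ge8$, take a code $\mathcal C\subseteq\{\pm1\}^q$ with pairwise Hamming distance at least $q/4$ and size at least $e^{q/8}$. A maximal code has this size, since by Hoeffding's inequality a ball of radius $q/4$ contains at most an $e^{-q/8}$ fraction of the cube.

Given distinct $\sigma,\sigma'\in\mathcal C$, let $\tau$ agree with $\sigma$ wherever they differ. On the remaining coordinates, let it alternately agree and disagree with both. Then
$$\langle\sigma,\tau\rangle\ge q/4-1\ge q/8,\qquad\langle\sigma',\tau\rangle\le-q/8.$$
For $q<8$, the code $\{\mathbf 1,-\mathbf 1\}$ has the same separation property, with $\tau=\sigma$.

Let Alice's input range over $\mathcal C^{dT}$. Two different inputs differ at some $(j,t)$. By Lemma A.1, a single continuation by Bob then forces different outputs. Different inputs must therefore produce different states, which requires at least $dT\log_2|\mathcal C|=\Omega(dK/\varepsilon)$ bits. ∎

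### A.6 Proofs of Corollaries 5.4 and 5.5

**Corollary 5.4.** The lower bound follows by presenting the stream of Appendix A.5 as a single task.

For the upper bound, estimate $N$ over the whole stream as before. Since label sets are disjoint, each of the other two quantities in (7) is a sum over tasks. Run THIN on the current task alone, with failure probability $\delta/U$.

When a task with $n'$ samples ends, process each of its two estimates, as a function of $v$, as follows.

1. Clip it to $[0,(n')^2]$ and replace it by its running maximum. This preserves (7), because the true value lies in that range, and both the true value and the error bound are nondecreasing in $v$.
2. Round it down to a multiple of $\eta$. This at most doubles the error bound, because that bound is at least $\eta$ on nonempty prefixes and the estimate is zero on empty ones.
3. For each jump of height $r\eta$ at $v$, insert $r$ copies of $v$ into a permanent single-label summary of capacity $\lceil1/\eta\rceil$.

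Then discard the task's sketches.

Each permanent summary receives at most $U^2/\eta$ items. By Lemma 4.1, applied with a power of two above this bound in place of $U$, it occupies $\widetilde O(1/\eta)$ bits. It loses at most an $\eta$ fraction of a prefix total that is at most $2hN$ or $2\|u\|^2$, respectively. Adding the estimate for the current task gives (7) with $4\eta$ in place of $\eta$. Rescaling $\eta$ completes the proof. ∎

**Corollary 5.5.** For each feature and orientation, use one shared summary and one single-label summary, both of capacity $k\ge2$. Lemma 4.1 gives
$$0\le\|u\|^2-\|\hat u\|^2\le\sum_c2u_c\,\frac Nk=\frac{2N^2}k,\qquad(1-1/k)N\le\hat N\le N.$$
Every term of (1) is therefore known to additive error $O(1/k)$, and $k=O(1/\varepsilon)$ suffices.

With two classes, $Q^*\ge1/2$. Additive error $\varepsilon$ then implies $2\varepsilon$-optimality, and Theorem 5.2 gives the lower bound. ∎
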